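# Optimal Rates of Strong Convergence for Systems of Mixed Equilibrium Problems and Variational Inclusions under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast one can approximate, in norm, the common zero of $N\ge2$ maximal monotone operators nearest to a given point of an infinite-dimensional Hilbert space. The system is assumed to satisfy an error bound with an arbitrary, suitably normalized, concave modulus. For every number of rounds of resolvent evaluations and every upper bound $r\ge1$ on the resolvent parameters, we find the optimal worst-case error up to absolute constants. The lower bound holds for all randomized methods. It is attained by a viscosity iteration that does not use the modulus. Under a linear error bound with constant $\kappa\ge18$, a small relative error $\varepsilon$ costs $\kappa/\varepsilon+\kappa^2/(r\varepsilon^2)$ rounds, up to constants. We also solve the problem for one nonexpansive mapping, where Halpern's iteration with dyadic steps is optimal for all such moduli at once.

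## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Monotone bifunctions $F_k:C\times C\to\mathbb R$ and a convex function $\varphi:C\to\mathbb R$ define a *system of mixed equilibrium problems*, whose solutions are the points $x\in C$ with

$$F_k(x,y)+\varphi(y)-\varphi(x)\ge0\quad\text{for all }y\in C\text{ and all }k. \tag{1.1}$$

Under the usual hypotheses, each of these problems asks for a zero of a maximal monotone operator. So do variational inclusions and nonexpansive fixed-point problems (see Section 4). We therefore consider maximal monotone operators $M_1,\dots,M_N$, with resolvents $J_{tM_k}=(I+tM_k)^{-1}$, such that

$$\Theta:=\bigcap_{k=1}^N M_k^{-1}(0)\ne\emptyset .$$

A contraction $f:H\to H$ selects the unique point $q\in\Theta$ satisfying

$$\langle f(q)-q,\,p-q\rangle\le0,\quad\forall p\in\Theta. \tag{1.2}$$

If $I-f$ is the gradient of a function, then $q$ minimizes that function over $\Theta$. If $f\equiv u$, then $q$ is the projection $P_\Theta u$.

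In 1967, Halpern [2] approximated the nearest fixed point of a nonexpansive mapping $T$ by

$$x_{n+1}=\epsilon_nu+(1-\epsilon_n)Tx_n. \tag{1.3}$$

Moudafi [3] replaced $u$ by $f(x_n)$, and Marino and Xu [4] added a strongly positive operator $A$. In 2012, Chamnarnpan and Kumam [1] proposed the scheme

$$x_{n+1}=P_C\big[\epsilon_n\gamma f(x_n)+(I-\epsilon_nA)W_nJ_{\lambda M}(I-\lambda B)K^{F_N}_{r_{N,n}}\cdots K^{F_1}_{r_{1,n}}x_n\big]. \tag{1.4}$$

It treats (1.1) together with an inclusion $0\in Bx+Mx$ and infinitely many fixed-point problems. Their theorem asserts that $\|x_n-q\|\to0$, with resolvent parameters confined to a bounded interval. It gives no rate, although their numerical example converges geometrically. We ask how fast $\|x_n-q\|$ can be made to decrease, by this or any other method.

Without further hypotheses there is no uniform rate (see Neumann [5]). The standard additional hypothesis is an error bound. Put

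$$d(x)=\operatorname{dist}(x,\Theta),\qquad \rho(x)=\Big(\frac1N\sum_{k=1}^N\|x-J_{M_k}x\|^2\Big)^{1/2},$$

and assume that

$$d(x)\le\omega(\rho(x))\quad\text{whenever }\|x-q\|\le R. \tag{1.5}$$

Here $\omega$ is a *modulus*: a continuous nondecreasing function on $[0,\infty)$ such that $\omega(0)=0$, $\omega(t)/t$ is nonincreasing, and $\omega(R/18)\ge R$. The last condition is a normalization. Some such condition is needed, because $\omega(t)=t$ forces $J_{M_k}=P_\Theta$ on the ball.

The closest earlier work is of three kinds.

- For one mapping, Sabach and Shtern [6] and Lieder [7] proved $\|x_n-Tx_n\|=O(1/n)$, and Park and Ryu [8] proved that this is optimal. See also [9]. These bounds concern the residual.
- Under error bounds, Borwein, Li, and Tam [10] and Kohlenbach, López-Acedo, and Nicolae [11] obtained rates in norm for Fejér monotone methods. The limit is an unspecified point of $\Theta$.
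- For constraints given by convex sets or functions, Beck and Teboulle [12] obtained the rate $O(1/n)$ in norm when a dual solution exists. Chen, Shi, Jiang, and Wang [13] obtained upper bounds under Hölderian error bounds. The lower bounds of [14] concern function values and classes without an error bound.

To our knowledge, the optimal rate of convergence to $q$ under (1.5) was not known, even for one nonexpansive mapping with a linear error bound.

In this paper we find it for every modulus. Define

$$\Delta(m)=\max\big\{\delta\in[0,R]:\delta\le\omega\big(\sqrt{R\delta/m}\big)\big\},\qquad \Delta_1(m)=\min\{R,\omega(R/m)\}.$$

Let $H=\ell^2$, $N\ge2$, $q=P_\Theta u$, and $\|u-q\|\le R$. We prove that the optimal worst-case error after $n$ rounds of resolvent evaluations, with parameters at most $r\in[1,\infty]$, is

$$\sqrt{R\,\Delta\big(n\min\{n,r\}\big)} \tag{1.6}$$

up to absolute constants. For $n$ evaluations of one nonexpansive mapping it is $\sqrt{R\Delta_1(n)}$.

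The rate (1.6) is attained by the following iteration, started from $w_0^k=x_0$:

$$\begin{aligned}
z_n^k&=2J_{r_nM_k}w_n^k-w_n^k,\qquad y_n=\frac1N\sum_{k=1}^Nz_n^k,\\
x_{n+1}&=\epsilon_nf(y_n)+(1-\epsilon_n)y_n,\\
w_{n+1}^k&=x_{n+1}-\frac{r_n-1}{r_n+1}\,(z_n^k-y_n).
\end{aligned} \tag{1.7}$$

There are three consequences. First, under a linear error bound, reaching $\Theta$ takes logarithmically many rounds, whereas reaching $q$ takes polynomially many. Second, with suitable steps, (1.4) has the optimal order among methods with bounded parameters, so inertia or randomization cannot improve that order. Third, letting the parameters grow reduces the number of rounds to its square root, and no further reduction is possible.

Iteration (1.7) is a damped, anchored Peaceman–Rachford method [15] in the product space of [16]. The square-root gain is familiar from strongly monotone splitting [17]. Our lower bounds use the hidden-coordinate method of Nemirovski and Yudin [18]. We also take from Woodworth and Srebro [19] the use of thresholds with a random embedding, and the splitting of a chain into odd and even links. The main new ingredient is a family of operators that hide coordinates while satisfying a prescribed error bound.

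## 2. Preliminaries

We use the following facts from [20].

- A monotone operator $M$ is maximal if and only if $I+M$ is onto.
- The formula $T=2J_M-I$ is a bijection between maximal monotone operators and nonexpansive self-mappings of $H$.
- The mapping $I-J_M$ is nonexpansive and demiclosed at zero.
- If $M$ is maximal monotone and its domain meets the interior of a closed ball $\mathbb B$, then $M+N_{\mathbb B}$ is maximal monotone. Here $N_{\mathbb B}$ denotes the normal cone operator.

**Lemma 2.1.** *Let $\Gamma$ be $\Delta$ or $\Delta_1$. Then $\Gamma(m)$ is nonincreasing, $m\Gamma(m)$ is nondecreasing, and $\Gamma(m)\ge R/m$ for $m\ge1$. Moreover, for $t\ge0$ and $m>0$,*

$$\omega(t)\ge\min\big\{\Delta(m),\,t\sqrt{m\Delta(m)/R}\big\},\qquad \omega(t)\ge\Delta_1(m)\min\{1,mt/R\}. \tag{2.1}$$

*Proof.* Both functions are clearly nonincreasing. For $\lambda\ge1$ we have $\omega(t/\lambda)\ge\omega(t)/\lambda$, which gives $\Gamma(\lambda m)\ge\Gamma(m)/\lambda$ in both cases. Also $\Gamma(1)=R$. For (2.1), use $\omega(t)\ge\omega(t_0)\min\{1,t/t_0\}$ with $t_0=\sqrt{R\Delta(m)/m}$ and with $t_0=R/m$. □

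**Definition 2.2.** An *$(n,r)$-method* works in $n$ rounds. In each round it chooses points $w^k\in H$ and real numbers $0<t_k\le r$, and it receives $J_{t_kM_k}w^k$ for $k=1,\dots,N$. It then outputs a point. Its choices and output may depend in any way on $u,R,\omega,N,n,r$ and the earlier answers, and measurably on a random seed.

A sequential method using $n$ resolvent evaluations in total is a special case.

For the lower bounds, let $E=\mathbb R^{2n+2}$, with points $X=(x_0,x_1,\dots,x_{2n},s)$. We call $x_1,\dots,x_{2n}$ the *hidden* coordinates. For $\eta>0$ and $1\le j\le2n$, put

$$U_j=\{X\in E:|x_k|\le\eta\text{ for all }k\ge j\}.$$

**Definition 2.3.** A maximal monotone operator $\mathcal M$ on $E$ is an *$(r,\eta)$-chain* if the following holds for all $j$ and all $0<t\le r$. On $U_j$, the displacement $X-J_{t\mathcal M}X$ vanishes in the hidden coordinates $k>j$ and does not depend on those coordinates of $X$.

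**Lemma 2.4.** *Let $\mathcal M_1,\dots,\mathcal M_N$ be $(r,\eta)$-chains with common zero set $Z\ne\emptyset$. Put $u_0=(0,\dots,0,R)$ and $q^0=P_Zu_0$. Suppose that $\|q^0-u_0\|\le R$, that (1.5) holds around $q^0$, and that $q^0_k\ge b>\eta$ for $n<k\le2n$.*

*Then, for every $u\in\ell^2$ and every $(n,r)$-method, there is a system on $\ell^2$ satisfying $\|u-q\|\le R$ and (1.5), where $q=P_\Theta u$, on which the output $x$ satisfies*

$$\|x-q\|\ge\min\{R,\sqrt n\,(b-\eta)\}$$

*with probability at least $9/10$. If $\mathcal M_k$ is a normal cone operator, so is the corresponding operator on $\ell^2$.*

*Proof.* Take two standard basis vectors $v_0,v_*$ and disjoint sets $I_1,\dots,I_{2n}$, each consisting of $D$ other basis vectors. After a translation, $u=Rv_*$. Choose $v_k\in I_k$ independently and uniformly, and define the isometry $VX=\sum_kx_kv_k+sv_*$.

For $\mathcal M=\mathcal M_k$, the operator $M^V=V\mathcal MV^*$ is maximal monotone, with

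$$J_{tM^V}x=x-V(I-J_{t\mathcal M})V^*x. \tag{2.2}$$

Let $\mathbb B$ be the closed ball of radius $3R$ about $0$, and put $q=Vq^0$, so that $\|q\|\le2R$. Our system consists of the maximal monotone operators $M^V+N_{\mathbb B}$. This construction takes normal cone operators to normal cone operators.

If $-\lambda y\in M^Vy$ with $\lambda>0$ and $\|y\|=3R$, then monotonicity gives $\langle y,y-q\rangle\le0$, which is impossible. Hence $\Theta=\{x\in\mathbb B:V^*x\in Z\}$ and $P_\Theta u=q$.

Let $\|x-q\|\le R$. Both $J_{M^V}x$ and the projection of $x$ onto $\{y:V^*y\in Z\}$ lie within $R$ of $q$, hence in $\mathbb B$. So $d(x)$ and $\rho(x)$ equal the corresponding quantities for $V^*x$, and (1.5) holds.

The answer $y$ to a query $(x,t)$ is characterized by the existence of $\lambda\in(0,1]$ such that

$$y=J_{\lambda tM^V}(\lambda x),\qquad \|y\|\le3R,\qquad(1-\lambda)(3R-\|y\|)=0. \tag{2.3}$$

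Put $\zeta=\min\{1/2,\eta/(6R)\}$. Call $x$ *$j$-good* for $V$ if $|\langle x,v_k\rangle|\le\zeta\|x|_{I_k}\|$ for all $k\ge j$.

Suppose that $V$ and $V'$ share $v_1,\dots,v_j$ and that $x$ is $j$-good for both. Let $y,\lambda$ satisfy (2.3) for $V$. By (2.2), $y$ agrees with $\lambda x$ on $I_k\setminus\{v_k\}$, so $\lambda\|x|_{I_k}\|\le6R$ for $k\ge j$. Thus $\lambda V^*x$ and $\lambda V'^*x$ belong to $U_j$ and differ only in hidden coordinates $k>j$. By the chain property, $y,\lambda$ also satisfy (2.3) for $V'$. The two answers therefore coincide.

Fix the seed, and regard the output as a query of round $n+1$. Let $\mathcal G_j$ be the event that, for each $i\le j$, all queries of round $i$ are $i$-good. By induction and the preceding paragraph, on $\mathcal G_{j-1}$ the queries of round $j$ agree with functions of $v_1,\dots,v_{j-1}$ alone.

For a fixed $x$, at most $\zeta^{-2}$ elements of $I_k$ violate the inequality defining goodness. Independence gives

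$$\mathbb P(\mathcal G_{j-1}\setminus\mathcal G_j)\le\frac{2nN}{D\zeta^2}.$$

Choose $D$, independently of the seed, so that $\mathbb P(\mathcal G_{n+1})\ge9/10$. On this event, the output satisfies either $\|x\|>6R$ or $|\langle x,v_k\rangle|\le\eta$ for all $k>n$. Both cases give the stated error. Averaging over the seed yields one fixed $V$ with the required probability. □

The next mapping is one pass of insertion sort, with small offsets.

**Lemma 2.5.** *Let $\eta\ge0$. For $\xi=(\xi_0,\dots,\xi_{2n})$, put*

$$\hat\xi_0=\xi_0^+,\qquad\hat\xi_k=\max\{\xi_k,-\eta\}+2k\eta\quad(k\ge1),\qquad\pi_k=\min_{0\le i\le k}\hat\xi_i,$$

$$(S\xi)_0=\pi_{2n},\qquad(S\xi)_k=\max\{\hat\xi_k,\pi_{k-1}\}-2k\eta\quad(k\ge1).$$

*Then the following hold.*

(i) *$0\le(S\xi)_0\le\xi_0^+$, and $(S\xi)_k\ge\max\{\xi_k,-\eta\}\ge(S\xi)_0-2k\eta$ for $k\ge1$.*

(ii) *$S$ is a nonexpansive retraction onto $\{\xi:\xi_0\ge0,\ \xi_k\ge\max\{-\eta,\xi_0-2k\eta\}\text{ for }k\ge1\}$.*

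(iii) *Let $j\ge1$ and $0<\vartheta\le1$, and suppose that $|\vartheta\xi_k+(1-\vartheta)(S\xi)_k|\le\eta$ for all $k\ge j$. Then $(S\xi)_k=\xi_k\in[-\eta,\eta]$ for $k>j$. Moving these coordinates of $\xi$ within $[-\eta,\eta]$ does not change $\xi-S\xi$.*

*Proof.* Part (i) follows from the definition. It shows that $S$ takes values in the set in (ii), and substitution shows that $S$ fixes that set.

The mapping $\xi\mapsto\hat\xi$ is nonexpansive. So is $(a,b)\mapsto(\min\{a,b\},\max\{a,b\})$, which folds the plane along its diagonal. We obtain $S\xi$ from $\hat\xi$ by applying this fold to the coordinate pairs $(0,1),\dots,(0,2n)$ in turn and then translating. This proves (ii).

In (iii), the inequality $(S\xi)_j\ge\xi_j$ gives $\xi_j\le\eta$. Hence $\pi_j\le(2j+1)\eta\le\hat\xi_k$ for every $k>j$, whatever the value of $\xi_k$. Therefore $\pi_k=\pi_j$ and $(S\xi)_k=\max\{\xi_k,-\eta\}$ for $k>j$. The hypothesis now excludes $\xi_k<-\eta$, and both assertions follow. □

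## 3. Strong Convergence Theorems and Their Optimality

**Theorem 3.1.** *Let $M_1,\dots,M_N$ be maximal monotone with $\Theta\ne\emptyset$. Let $f:H\to H$ be a contraction with coefficient $\alpha\in[0,1)$, and let $r\in[1,\infty]$. Put $\mu=1-\alpha$ and $L=\lceil2/\mu\rceil$, and choose*

$$\epsilon_n=2^{-j},\qquad r_n=\min\{r,2^j\}\qquad\text{for }L(2^j-1)\le n<L(2^{j+1}-1).$$

*Then the sequence $\{x_n\}$ in (1.7) converges strongly to the solution $q$ of (1.2).*

*If also $\|x_0-q\|\le R$, $\|f(q)-q\|\le\mu R$, and (1.5) holds, then*

$$\|x_n-q\|\le\frac{252}{\mu^2}\sqrt{R\,\Delta\big(n\min\{n,r\}\big)},\qquad n\ge1. \tag{3.1}$$

*For $N=1$, one may replace $\Delta$ by $\Delta_1$.*

*Proof.* Put $\sigma=f(q)-q$. For the first assertion, choose any $R>0$ satisfying the two norm inequalities. By (1.2),

$$\langle\sigma,x-q\rangle\le\mu R\,d(x),\quad\forall x\in H. \tag{3.2}$$

Give $H^N$ the norm $\|\mathbf w\|^2=N^{-1}\sum_k\|w^k\|^2$, and identify $H$ with the diagonal. Each $\mathbf w$ is the orthogonal sum of its mean $\bar w$ and its deviation $\mathbf w'$. We divide the proof into four steps.

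*Step 1. Each stage iterates a contraction.* Fix $j$ and write $\epsilon=2^{-j}$, $t=\min\{r,2^j\}$, and $m=m_j=t/\epsilon$.

The mapping $\mathbf w\mapsto\mathbf z$ in (1.7) is nonexpansive. The subsequent update acts on the mean with Lipschitz constant $1-\mu\epsilon$. It acts on the deviation with constant

$$\frac{t-1}{t+1}\le1-\frac1t\le1-\epsilon.$$

So one iteration is a $(1-\mu\epsilon)$-contraction of $H^N$, and it sends $q$ to $q+\epsilon\sigma$. Its fixed point $\mathbf w=\mathbf w^{(j)}$ and the corresponding $\mathbf z$ therefore satisfy

$$\|\mathbf z-q\|\le\|\mathbf w-q\|\le\|\sigma\|/\mu\le R.$$

*Step 2. The residual at the fixed point.* Put $y=\bar z$, $e=\|y-q\|$, and $h=f(y)-y$. Then

$$\bar w=y+\epsilon h,\qquad\|h-\sigma\|\le(1+\alpha)e,\qquad\|h\|\le2R.$$

Since $(t+1)\mathbf w'+(t-1)\mathbf z'=0$, the point

$$x=x^{(j)}=\frac{t+1}{2t}w^k+\frac{t-1}{2t}z^k$$

does not depend on $k$. Also $\|x-q\|\le R$ and $\|x-y\|\le2\epsilon R$.

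Put $g^k=(w^k-z^k)/(2t)$. Then $x-g^k=(w^k+z^k)/2=J_{tM_k}w^k$, so $g^k\in M_k(x-g^k)$. In other words, $g^k=x-J_{M_k}x$. Moreover $\bar g=h/(2m)$.

For $p\in\Theta$, monotonicity gives $\|g^k\|^2\le\langle g^k,x-p\rangle$. Averaging over $k$ gives the first inequality below, and the choice $p=P_\Theta x$ gives the second:

$$2m\rho(x)^2\le\langle h,x-p\rangle,\qquad\rho(x)^2\le R\,d(x)/m. \tag{3.3}$$

Under (1.5), it follows that $d(x)\le\Delta(m)$. If $N=1$, then $\rho(x)=\|\bar g\|\le R/m$, so $d(x)\le\Delta_1(m)$.

*Step 3. The distance from the fixed point to $q$.* Since $I-f$ is $\mu$-strongly monotone,

$$\langle h-\sigma,x-q\rangle\le-\mu e^2+4\epsilon Re\le-\frac\mu2e^2+\frac{8\epsilon^2R^2}\mu.$$

Taking $p=q$ in (3.3), we get

$$2m\rho(x)^2+\frac\mu2e^2\le\langle\sigma,x-q\rangle+\frac{8\epsilon^2R^2}\mu.$$

We have $\|\bar w-q\|\le e+\epsilon R$. Since $w^k=x+(t-1)g^k$ and $t^2\le m$, we also have $\|\mathbf w'\|^2\le m\rho(x)^2$. Consequently

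$$\|\mathbf w^{(j)}-q\|^2\le2e^2+2\epsilon^2R^2+m\rho(x)^2\le\frac4\mu\langle\sigma,x^{(j)}-q\rangle+\frac{34\epsilon^2R^2}{\mu^2}. \tag{3.4}$$

*Step 4. Tracking the fixed points.* Put $\beta_j=\|\mathbf w^{(j)}-q\|$, and let $E_j$ be the value of $\|\mathbf w_n-q\|$ at the start of stage $j$. The stage has $L2^j$ iterations, so it contracts by at least the factor $\exp(-2)<1/7$. Since $x_n=\bar w_n$,

$$E_{j+1}\le\tfrac17E_j+\tfrac87\beta_j,\qquad\|x_n-q\|\le E_j+2\beta_j\quad\text{during stage }j. \tag{3.5}$$

By (3.3), $\rho(x^{(j)})\to0$. All weak cluster points of $\{x^{(j)}\}$ therefore lie in $\Theta$. By (1.2) and (3.4), $\beta_j\to0$, and (3.5) gives $x_n\to q$.

Now assume (1.5). Lemma 2.1 gives $\epsilon^2R\le R/m_j\le\Delta(m_j)$. By (3.2) and (3.4),

$$\beta_j\le b_j:=7\mu^{-1}\sqrt{R\Delta(m_j)}.$$

Since $m_{j+1}\le4m_j$, we have $b_j\le2b_{j+1}$. Also $E_0\le R\le4b_0$. Induction in (3.5) gives $E_j\le4b_j$, so $\|x_n-q\|\le6b_j$ during stage $j$.

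In that stage, $n\min\{n,r\}\le4L^2m_j$. Lemma 2.1 and $L\le3/\mu$ now give (3.1). For $N=1$, the same argument applies to $\Delta_1$. □

For $f\equiv u$ and $x_0=u$, the two norm conditions reduce to $\|u-q\|\le R$. The next theorem shows that (3.1) cannot be improved even in this case.

**Theorem 3.2.** *Let $H=\ell^2$, $u\in H$, $R>0$, $N\ge2$, $n\ge1$, and $r\in[1,\infty]$, and let $\omega$ be a modulus. For every $(n,r)$-method there is a system of $N$ maximal monotone operators satisfying $\|u-q\|\le R$ and (1.5), where $q=P_\Theta u$, on which the output satisfies*

$$\|x-q\|\ge\frac1{1400}\sqrt{R\,\Delta\big(n\min\{n,r\}\big)} \tag{3.6}$$

*with probability at least $9/10$. The system consists of copies of two operators. One is a normal cone operator, and both are if $r\ge n$.*

*For $N=1$ and $r=1$, the bound (3.6) holds with $\Delta_1$ in place of $\Delta$, for a suitable maximal monotone operator satisfying the same two conditions.*

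*Proof.* Put $m=n\min\{n,r\}$. Let $\delta=\Delta(m)/84^2$ if $N\ge2$, and $\delta=\Delta_1(n)/84^2$ if $N=1$. Set

$$a=\sqrt{\frac{R\delta}{48n}},\qquad\eta=\frac a{16n},\qquad c=\frac a\delta.$$

We construct chains on $E$ and apply Lemma 2.4. For a pair $\mathcal M_1,\mathcal M_2$, write $\rho_i=\|X-J_{\mathcal M_i}X\|$ and $\varrho=\rho_1+\rho_2$.

*Step 1. Locating the nearest point.* In each construction, the common zero set $Z$ will have two properties:

(a) it contains a point with $s=\delta$ and $|x_k|\le a$ for $0\le k\le2n$;

(b) all its points satisfy $0\le s\le\delta$ and $x_k\ge\frac34a-4a(1-s/\delta)$ for $k\ge1$.

Let $s_0$ be the last coordinate of $q^0=P_Zu_0$. By (a),

$$(R-s_0)^2\le\|q^0-u_0\|^2\le(R-\delta)^2+3na^2=(R-\delta)^2+\frac{R\delta}{16}\le R^2.$$

Since $2R-\delta-s_0\ge R$, this gives $\delta-s_0\le\delta/16$. By (b), $q^0_k\ge a/2$ for $k\ge1$. Finally,

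$$\sqrt n\,(a/2-\eta)\ge\tfrac7{16}\sqrt{R\delta/48}\ge\sqrt{R\delta}/16.$$

As $16\cdot84<1400$, Lemma 2.4 will give (3.6). It remains to construct chains satisfying (a), (b), and (1.5).

*Step 2. Two operators when $r<n$.* Define the graph of $\mathcal M_1$ as the set of pairs $(Y,G)$ with

$$Y_0=\frac{(\xi+S\xi)_0}{2\sqrt r},\quad G_0=\frac{(\xi-S\xi)_0}{2\sqrt r},\qquad Y_k=\frac{(\xi+S\xi)_k}2,\quad G_k=\frac{(\xi-S\xi)_k}{2r}\quad(k\ge1).$$

Here $\xi\in\mathbb R^{2n+1}$, the last coordinate of $Y$ is arbitrary, and that of $G$ is zero.

On the first $2n+1$ coordinates, this operator is $r^{-1}\Sigma\mathcal S\Sigma$, where $J_{\mathcal S}=(I+S)/2$ and $\Sigma$ multiplies coordinate $0$ by $\sqrt r$. Hence it is maximal monotone.

If $X=Y+tG$ with $0<t\le r$, then

$$x_k=\vartheta\xi_k+(1-\vartheta)(S\xi)_k\quad(k\ge1),\qquad\vartheta=\tfrac12(1+t/r)\le1.$$

By Lemma 2.5(iii), $\mathcal M_1$ is an $(r,\eta)$-chain.

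Let $\mathcal M_2=N_Q$, where

$$Q=\{X:\ 0\le s\le\delta,\ \sqrt r\,x_0=cs,\ x_k\ge-\eta\ (k\ge1)\}.$$

The projection $P_Q$ replaces each hidden $x_k$ by $\max\{x_k,-\eta\}$ and treats $(x_0,s)$ separately. Thus $\mathcal M_2$ is also a chain. By Lemma 2.5(ii),

$$Z=\{X\in Q:\ x_k\ge cs-2k\eta\ (k\ge1)\}. \tag{3.7}$$

Property (a) holds with $x_0=a/\sqrt r$ and $x_k=a$. Property (b) holds because $2k\eta\le a/4$.

To estimate distances, let $Y=J_{\mathcal M_1}X$ and $G=X-Y$, with parameter $\xi$. Let $X'=P_QX$ have last coordinate $s'$. Put

$$\lambda=(S\xi)_0=\sqrt r\,(Y_0-G_0)\ge0.$$

Since $\|X'-Y\|\le\varrho$ and $|G_0|\le\varrho$, we have $cs'\le\lambda+2\sqrt r\,\varrho$. Define $X''$ by

$$s''=\min\{s',\lambda/c\},\qquad x_0''=cs''/\sqrt r,\qquad x_k''=\max\{Y_k,-\eta\}\quad(k\ge1).$$

Lemma 2.5(i) gives $Y_k\ge\xi_k$ and then $x_k''\ge\lambda-2k\eta$. So $X''\in Z$.

The hidden part of $X'-X''$ has norm at most $\rho_1$. Its coordinate $0$ has absolute value at most $2\varrho$, and its last coordinate lies between $0$ and $\min\{\delta,2\sqrt r\varrho/c\}$. Adding $\|X-X'\|=\rho_2$ and using $m=nr$, we obtain

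$$\operatorname{dist}(X,Z)\le3\varrho+\min\big\{\delta,\,14\varrho\sqrt{m\delta/R}\big\}. \tag{3.8}$$

*Step 3. Two operators when $r\ge n$.* For $i=1,2$, put

$$\ell_i(X)=\sum_{\substack{1\le k\le2n\\k\equiv i\ (\mathrm{mod}\ 2)}}(x_{k-1}-x_k-2\eta)^+.$$

Let $\mathcal M_i=N_{C_i}$, where the polyhedron $C_i$ is defined by

$$x_0=a,\quad0\le s\le\delta,\quad-\eta\le x_k\le x_{k-1}+2\eta\ \ (k\ge1),\quad\ell_i(X)\le2a(1-s/\delta).$$

The set $Z=C_1\cap C_2$ contains $(a,\dots,a,\delta)$. Its points satisfy $x_k\ge a-\ell_1-\ell_2-2k\eta$. So (a) and (b) hold.

We check the chain property. It is vacuous for $j=2n$. For $j<2n$, choose $l\in\{j,j+1\}$ of parity opposite to $i$. Replacing the hidden coordinates $k\ge l$ of a point of $C_i$ by arbitrary numbers in $[-\eta,\eta]$ leaves it in $C_i$. Indeed, the two-sided inequalities persist, the term $k=l$ does not occur in $\ell_i$, and all later terms vanish.

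Hence, for $X\in U_j$, the projection $P_{C_i}X$ keeps the hidden coordinates $k\ge l$ of $X$, and its other coordinates do not depend on them. Since $J_{tN_{C_i}}=P_{C_i}$ for every $t$, both operators are $(\infty,\eta)$-chains.

Let $Y=P_{C_1}X$ and $Y'=P_{C_2}X$, with last coordinates $s$ and $s'$. The numbers $Y_{k-1}-Y_k+2\eta$ are nonnegative, so

$$\ell_2(Y)\le\sum_{k=1}^{2n}(Y_{k-1}-Y_k+2\eta)\le a+\eta+4n\eta\le2a.$$

Lowering the last coordinate of $Y$ to $s''=\min\{s,\ \delta-\delta\ell_2(Y)/(2a)\}\ge0$ therefore gives a point of $Z$.

The function $\ell_2$ is $\sqrt{2n}$-Lipschitz, $\|Y-Y'\|\le\varrho$, and $s'\le\delta-\delta\ell_2(Y')/(2a)$. Hence

$$s-s''\le\min\Big\{\delta,\ \varrho+\frac{\delta\sqrt{2n}}{2a}\varrho\Big\}\le\varrho+\min\big\{\delta,\,5n\varrho\sqrt{\delta/R}\big\}.$$

Since $m=n^2$, inequality (3.8) holds again.

*Step 4. The error bound for $N\ge2$.* Take $\lceil N/2\rceil$ copies of $\mathcal M_1$ and $\lfloor N/2\rfloor$ copies of $\mathcal M_2$. Each has weight at least $1/3$ in $\rho^2$, so $\varrho\le3\rho$. By (3.8), the choice of $\delta$, and (2.1),

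$$\operatorname{dist}(X,Z)\le9\rho+\tfrac12\omega(\rho). \tag{3.9}$$

If $\rho\le R/18$, then $\omega(\rho)\ge18\rho$, and (1.5) follows. If $\rho>R/18$, then $\omega(\rho)\ge R$, and (1.5) is automatic on the ball.

*Step 5. The case $N=r=1$.* Take $Q$ and $Z$ as in Step 2, with $r=1$. Extend $S$ to $E$ by leaving $s$ unchanged. Put $T=SP_Q$, and define $\mathcal M$ by $J_{\mathcal M}=(I+T)/2$.

The mapping $S$ is unaffected by clipping the hidden coordinates at $-\eta$. So $T$ first projects $(x_0,s)$ onto a segment and then applies $S$. For $0<t\le1$, the resolvent is described by

$$X=\tfrac{1+t}2\xi+\tfrac{1-t}2T\xi,\qquad X-J_{t\mathcal M}X=\tfrac t2(\xi-T\xi),\qquad\xi\in E.$$

Lemma 2.5(iii) again shows that $\mathcal M$ is a $(1,\eta)$-chain.

Let $Y=TX$ have last coordinate $s\in[0,\delta]$. Then $0\le Y_0\le cs$, and replacing $s$ by $Y_0/c$ gives a point of $Z$. The last coordinate of $TY$ is $(s+cY_0)/(1+c^2)$. Therefore

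$$\frac{c^2}{1+c^2}\Big(s-\frac{Y_0}c\Big)\le\|Y-TY\|\le\|X-TX\|=2\rho.$$

Since $c^{-2}=48n\delta/R$, we conclude that

$$\operatorname{dist}(X,Z)\le4\rho+\delta\min\{1,\,96n\rho/R\}.$$

As $T$ fixes $Z$, this shows that $Z$ is the zero set of $\mathcal M$. By (2.1) it also gives (3.9), and hence (1.5). □

**Corollary 3.3.** *Let $H=\ell^2$ and $\omega(t)=R(\kappa t/R)^\nu$, where $\kappa\ge18$ and $0<\nu\le1$. Let $0<\varepsilon<1/1400$. Consider finding $q=P_\Theta u$ within $\varepsilon R$, with probability at least $1/2$, for all systems satisfying $\|u-q\|\le R$ and (1.5). Up to constants depending only on $\nu$, the optimal number of rounds is*

$$\kappa\,\varepsilon^{-(2-\nu)/\nu}+\frac{\kappa^2}r\,\varepsilon^{-2(2-\nu)/\nu}\quad(N\ge2),\qquad\qquad\kappa\,\varepsilon^{-2/\nu}\quad(N=r=1).$$

*Proof.* Here $\Delta(m)=R\min\{1,(\kappa^2/m)^{\nu/(2-\nu)}\}$ and $\Delta_1(m)=R\min\{1,(\kappa/m)^\nu\}$. Also, $n\min\{n,r\}\ge m$ if and only if $n\ge\max\{\sqrt m,m/r\}$. Apply Theorems 3.1 and 3.2. □

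**Corollary 3.4.** *Consider the nonexpansive mappings $T$ of $\ell^2$ satisfying $\|u-q\|\le R$ and (1.5), with $\Theta=\operatorname{Fix}T$, $q=P_\Theta u$, and $\rho(x)=\frac12\|x-Tx\|$. The optimal worst-case error after $n$ evaluations of $T$ is $\sqrt{R\Delta_1(n)}$, up to absolute constants. Iteration (1.3), with $x_0=u$ and the steps of Theorem 3.1, attains it for every modulus.*

*Proof.* Take $N=r=1$, $T=2J_{M_1}-I$, and $f\equiv u$. Then (1.7) is (1.3). □

**Remark 3.5.** Under a linear error bound, the iteration $x_{n+1}=N^{-1}\sum_kJ_{M_k}x_n$, started at $u$, satisfies

$$d(x_{n+1})^2\le d(x_n)^2-\rho(x_n)^2\le(1-\kappa^{-2})d(x_n)^2.$$

It comes within $\varepsilon R$ of $\Theta$ in $O(\kappa^2\log(1/\varepsilon))$ rounds. The powers of $1/\varepsilon$ in Corollary 3.3 for $\nu=1$ are thus entirely the cost of selecting $q$.

## 4. Applications

We begin with best approximation from an intersection of convex sets.

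**Corollary 4.1.** *Consider $N\ge2$ closed convex subsets of $\ell^2$ with intersection $\Theta$, satisfying $\|u-q\|\le R$ and (1.5). Here $q=P_\Theta u$, and $\rho$ is the root mean square distance to the sets. The optimal worst-case error after $n$ rounds of projections is $\sqrt{R\Delta(n^2)}$, up to absolute constants.*

*Proof.* The resolvents of a normal cone operator equal the projection for every parameter. Apply Theorems 3.1 and 3.2 with $r=\infty$. □

We now return to the setting of [1]. For a monotone bifunction $F$ and $x\in C$, put

$$M_Fx=\{g\in H:F(x,y)+\varphi(y)-\varphi(x)\ge\langle g,y-x\rangle\ \text{for all }y\in C\},$$

and put $M_Fx=\emptyset$ outside $C$. This operator is monotone, its zeros solve the mixed equilibrium problem, and $J_{tM_F}$ is the equilibrium resolvent $K_t^F$. We assume that these resolvents are everywhere defined, as in [1, Lemma 2.7]. Then $M_F$ is maximal.

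We make the following assumptions on the remaining data in (1.4).

- The operator $M$ is maximal monotone, $B:H\to H$ is $\beta$-inverse-strongly monotone, and $0<\lambda<2\beta$.
- The mappings $T_i:H\to H$ are nonexpansive, and $0<\lambda_i\le b<1$. We set $W_n=U_{n,1}$, where $U_{n,n+1}=I$ and $U_{n,i}=\lambda_iT_iU_{n,i+1}+(1-\lambda_i)I$.
- The operator $A$ is bounded and self-adjoint with $A\ge\bar\gamma I$. The mapping $f:H\to H$ is an $\alpha$-contraction, $\gamma>0$, and $\mu:=\bar\gamma-\gamma\alpha>0$.

If the $T_i$ have a common fixed point, then $W=\lim W_n$ exists pointwise and $\operatorname{Fix}W=\bigcap_i\operatorname{Fix}T_i$ [21]. Define $\Theta$ and $\rho$ using the operators

$$M_{F_1},\ \dots,\ M_{F_N},\quad B+M,\quad I-W.$$

Assume $\Theta\ne\emptyset$. Let $q\in\Theta$ solve $\langle\gamma f(q)-Aq,p-q\rangle\le0$ for all $p\in\Theta$, and put $\sigma=\gamma f(q)-Aq$.

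**Theorem 4.2.** *Run (1.4) from the index $n_0=\lceil\|A\|/\mu\rceil$, with $\epsilon_n=1/(\mu(n+1))$ and $r_{k,n}\ge\underline r>0$. Suppose that $\|x_{n_0}-q\|\le R$, $\|\sigma\|\le\mu R$, and (1.5) holds. Then*

$$\|x_n-q\|\le K\sqrt{R\Delta(n)},\qquad n\ge n_0,$$

*where $K$ depends only on $N,\underline r,\beta,\lambda,b,\alpha,\gamma,\bar\gamma$, and $\|A\|$.*

*Proof.* The positive constants $c_i$ below depend only on these quantities. Write $e_n=\|x_n-q\|$ and $d_n=d(x_n)$. Let $S_n=W_nJ_{\lambda M}(I-\lambda B)K^{F_N}_{r_{N,n}}\cdots K^{F_1}_{r_{1,n}}$, and let $v_n$ be the argument of $P_C$ in (1.4).

*Step 1. The error recursion.* Since $\|I-\epsilon_nA\|\le1-\epsilon_n\bar\gamma$,

$$\|v_n-q-\epsilon_n\sigma\|\le(1-\mu\epsilon_n)e_n.$$

Thus $e_n\le R$ for all $n$. The projection inequality $e_{n+1}^2\le\langle v_n-q,x_{n+1}-q\rangle$ and the analogue of (3.2) give

$$e_{n+1}^2\le(1-\mu\epsilon_n)^2e_n^2+2\mu\epsilon_nRd_{n+1}.$$

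Equivalently,

$$(n+1)^2e_{n+1}^2\le n^2e_n^2+2R(n+1)d_{n+1}. \tag{4.1}$$

*Step 2. The distance recursion.* Replace $W_n$ by $W$ in $S_n$, and let $x_n=y_0,y_1,\dots,y_{N+2}$ be the successive images of $x_n$ under the factors. Each factor is averaged, with a constant controlled by $\beta,\lambda,b$. For $p\in\Theta$ we therefore have

$$\|y_{N+2}-p\|^2\le\|x_n-p\|^2-c_1\sum_i\|y_i-y_{i-1}\|^2.$$

For any maximal monotone $M'$, the inclusion $g\in M'y$ implies $\|x-J_{M'}x\|\le\|x-y\|+\|g\|$. Apply this to

$$\frac{y_{k-1}-y_k}{r_{k,n}}\in M_{F_k}y_k,\qquad\frac{(I-\lambda B)y_N-(I-\lambda B)y_{N+1}}\lambda\in(B+M)y_{N+1},$$

and to $y_{N+1}-y_{N+2}=(I-W)y_{N+1}$. We obtain $\rho(x_n)\le c_2\sum_i\|y_i-y_{i-1}\|$. Hence

$$d(y_{N+2})^2\le d_n^2-2c_3\rho(x_n)^2.$$

The definition of $W_n$ gives $\|W_{n+1}y-W_ny\|\le2b^{n+1}\|y-q\|$. It follows that $\|v_n-y_{N+2}\|\le c_4R/n$.

Put $\tau_n=\rho(x_n)^2/d_n$, with $\tau_n=0$ if $d_n=0$. Since $\Theta\subset C$,

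$$d_{n+1}\le d(v_n)\le d_n-c_3\tau_n+c_4R/n.$$

Multiplying by the index and summing by parts gives $\sum_{k=n_0}^nk\tau_k\le c_5Rn$.

*Step 3. Conclusion.* If $d_k>0$, then (1.5) reads $d_k\le\omega(\sqrt{\tau_kd_k})$. By Lemma 2.1,

$$d_k\le\Delta(R/\tau_k)\le\Delta(n)(1+n\tau_k/R).$$

Therefore $\sum_{k=n_0}^nkd_k\le(1+c_5)n^2\Delta(n)$. Summing (4.1) and using $\Delta(n)\ge R/n$ proves the theorem. □

**Remark 4.3.** The systems of Theorem 3.2 with two operators belong to this setting. Take $F_1=0$, $\varphi=0$, $B=0$, $T_i=I$, $A=I$, $\gamma=1$, and $f\equiv u$. The normal cone operator is $M_{F_1}=N_C$, and the other operator is $M$. Appending $I-W=0$ preserves the inequality $\varrho\le3\rho$ used in Step 4 of that proof.

So the worst-case order in Theorem 4.2 is optimal among all methods with bounded resolvent parameters. When the resolvents of all the operators are available with unbounded parameters, (1.7) improves $\Delta(n)$ to $\Delta(n^2)$. To obtain the same limit $q$, use the contraction $I-\tau(A-\gamma f)$ in (1.7), with $\tau>0$ small.

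## 5. Numerical Example

In the example of [1], the vector $\sigma=\gamma f(q)-Aq$ is zero, so the constrained minimizer is also the unconstrained one. The following example has $\sigma\ne0$.

**Example 5.1.** Let $T$ be the mapping $S$ of Lemma 2.5 on $\mathbb R^{l+1}$, with $l$ even and $\eta=0$. It retracts the space onto

$$\Theta=\{\xi:0\le\xi_0\le\xi_k\text{ for all }k\}.$$

Thus $d(x)\le\|x-Tx\|$, and one evaluation produces an exact fixed point. Let $\mathbf e_0,\dots,\mathbf e_l$ be the standard basis, and apply (1.3) with $x_0=u=\mathbf e_0$ and $\epsilon_n=1/(n+2)$. Then

$$\|x_n-q\|^2=\frac1{n+1}-\frac1{l+1},\qquad0\le n\le l.$$

*Proof.* For fixed $\xi_0$, the point of $\Theta$ nearest to $u$ has all coordinates equal to $\xi_0$. Minimizing $(1-\xi_0)^2+l\xi_0^2$ gives $q=(\mathbf e_0+\dots+\mathbf e_l)/(l+1)$.

If $x_n=(\mathbf e_0+\dots+\mathbf e_n)/(n+1)$ and $n<l$, then $Tx_n=(\mathbf e_1+\dots+\mathbf e_{n+1})/(n+1)$. This formula for $x_n$ therefore holds by induction, and the claim follows. □

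**Table 1.** Errors in Example 5.1 for $l=10000$.

| $n$ | 0 | 9 | 99 | 999 | 4999 |
|---|---|---|---|---|---|
| $\lVert x_n-q\rVert$ | 1.0000 | 0.3161 | 0.0995 | 0.0300 | 0.0100 |
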